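# Subproblem-Pseudotree Calibration: Exact Message Passing Beyond Trees and Weak Tree Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Koller (2013) showed that message passing can minimize a MAP dual exactly over any tree of subproblems. No sequence of such steps improves a state that satisfies weak tree agreement (WTA), even when that state is far from optimal. We extend exact calibration to every block with at most one cycle per component, at the cost of $k$ extra passes for messages of length $k$. Both limits are sharp: deterministic algorithms need $\Omega(k)$ passes, and every connected block shape with two cycles can encode general linear programming. The fixed points of the new updates satisfy a condition strictly stronger than WTA, and they are globally dual-optimal whenever the sets of subproblem maximizers have bounded width. Consequently, one-cycle updates decide exactly the same constraint languages as the full LP relaxation, whereas tree updates decide strictly fewer.

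## 1. Introduction

Many algorithms for MAP inference in MRFs lower a dual bound by block coordinate descent (BCD). Wang & Koller (2013) unified several of them as *subproblem-tree calibration* (STC). Their main theorem says that two passes attain the exact block optimum on any tree of subproblems, in any dual decomposition.

Later work refined the choice among block optima (Tourani et al., 2020; Werner et al., 2020) and proved convergence of the iterates for single-coordinate updates (Voráček & Werner, 2024). The MAP updates in these works remain tree-structured. They therefore share one obstacle: once weak tree agreement holds, no sequence of tree updates lowers the bound (Kolmogorov, 2006; 2015). The usual remedies either give up BCD (Komodakis et al., 2011) or change the relaxation (Sontag et al., 2008; Lev-Ran et al., 2026).

We keep the relaxation and enlarge the blocks. The resulting algorithm, *subproblem-pseudotree calibration* (SPC), has the following properties:

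1. It attains the exact optimum on every block with at most one cycle per component, using only max-marginal solvers (Proposition 2). On trees it is STC.
2. Its number of passes is optimal up to a constant factor among deterministic algorithms. Exact calibration of any other block shape is as hard as linear programming (Propositions 3 and 4).
3. When it is applied along closed walks, its fixed points satisfy a condition strictly stronger than WTA. An explicit rule for choosing walks lowers the bound whenever this condition fails (Proposition 5).
4. These fixed points are global dual optima when the maximizer sets have bounded width. In particular, SPC decides every constraint language that the LP relaxation decides (Propositions 6 and 7).

Several ingredients come from earlier work. Max-product on one cycle is known to be governed by a maximum-mean cycle (Aji et al., 1998; see also Weiss, 2000). Our choice of potential for that cycle is the strict scaling of Sergeev et al. (2009). The view of descent as pruning maximizers follows Werner et al. (2020) and Dlask & Werner (2020). Our fixed-point condition amounts to conditions (P1) and (P2) of Barto & Kozik (2016), whose connection to LP relaxations is also discussed by Brady (2022).

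The solvability theorem of Barto and Kozik needs a third condition, which they obtain from semidefinite programming. Our key step is to show that this third condition always holds on a suitable finite cover, which is enough to certify dual optimality.

## 2. Background

### 2.1. MAP inference and dual decomposition

We maximize $\Theta(\mathbf x)=\sum_c\Theta^c(\mathbf x|_c)$ over variables with finite domains. Each subproblem $c$ has a real-valued potential $\Theta^c$ on the assignments to its scope.

The *subproblem multi-graph* (SMG) has the subproblems as nodes. Each edge $e=(c,c',\varphi)\in\mathcal E$ joins two distinct subproblems and carries a set $\varphi$ of variables that they share. Every shared variable gives an edge, and larger shared sets may give further edges. The *label* $x_e$ of an assignment $x$ is its restriction to $\varphi$. Let $k$ bound the number of labels of any edge.

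*Moving* a message $m$ from $c$ to $c'$ subtracts $m(x_e)$ from $\Theta^c$ and adds it to $\Theta^{c'}$. We call the current potentials the *state*, and write

$$\mathcal D=\sum_c\max\Theta^c,\qquad A_c=\operatorname{argmax}\Theta^c. \tag{1}$$

The bound $\mathcal D$ is at least the MAP value. By LP duality, its minimum over all messages is

$$\mathcal D^*=\max_{\mu}\sum_c\mathbb E_{\mu_c}\Theta^c, \tag{2}$$

where the $\mu_c$ are distributions with equal marginals across every edge.

A *block* $\mathcal B$ is a subgraph of the SMG, and $\mathcal D_{\mathcal B}$ is the part of (1) contributed by its nodes. A state is *dual-optimal on* $\mathcal B$ if no messages on the edges of $\mathcal B$ lower $\mathcal D_{\mathcal B}$.

A *solver call* to $c$ temporarily adds given functions of the incident labels to $\Theta^c$ and returns the max-marginal on one incident edge. These functions may take the value $-\infty$, so that a label can be clamped.

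### 2.2. Tree calibration and weak tree agreement

We use the sequential form of STC with positive allocation weights. Its upstream pass moves each child's entire max-marginal to its parent, starting from the leaves. Its downstream pass visits the edges from the root downwards. On each edge it moves a fraction $\alpha\in(0,1)$ of the parent's current max-marginal to the child.

A *support* is a family $S=(S_c)$ of nonempty sets of assignments. It is *arc consistent* if, across every edge, $S_c$ and $S_{c'}$ contain the same labels. A state satisfies *WTA* if some arc consistent support has $S_c\subseteq A_c$ for all $c$.

This is Kolmogorov's condition. Wang & Koller (2013, Proposition 12) state that it is equivalent to the existence of agreeing maximizers on each tree separately, but that condition is weaker. For example, on a binary triangle the maximizer sets $\{x_1=x_2\}$, $\{x_2=x_3\}$ and $\{x_3=0,\,x_1=1\}$ agree on every tree and violate WTA. We do not use that equivalence.

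## 3. The SPC Framework

Proofs of all propositions are in the Appendix.

### 3.1. Subproblem pseudotrees

**Definition 1 (Pseudotree).** A *pseudotree* is a connected block with at most one cycle. Two parallel edges count as a cycle.

Different components of a block can be optimized independently, so we consider one pseudotree $\mathcal B$. If it has a cycle, choose an edge $e_0$ on the cycle, with endpoints $s$ and $t$, and let $\mathcal T=\mathcal B-e_0$. Otherwise let $\mathcal T=\mathcal B$.

**Definition 2 (Laps and tours).** A *lap* is a family $(x^c)_{c\in\mathcal B}$ that agrees across every edge of $\mathcal T$. Its *score* is $\sum_c\Theta^c(x^c)$. It *starts* at the label $x^s_{e_0}$ and *ends* at $x^t_{e_0}$. A *tour* is a finite cyclic sequence of laps, each ending where the next starts. Its score is the average score of its laps. On a tree, a tour is a single lap.

On a bare cycle, a tour is a periodic sequence of agreeing assignments that may wind around several times.

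### 3.2. Max-consistency and dual-optimality on pseudotrees

Messages on $\mathcal T$ cancel within each lap, and messages on $e_0$ cancel between consecutive laps. So the score of a tour does not depend on the messages in $\mathcal B$. Moreover,

$$\mathcal D_{\mathcal B}\ \ge\ \text{score of the tour}, \tag{3}$$

with equality exactly when every assignment in the tour is a maximizer.

**Definition 3 (Cyclic max-consistency).** A state is *cyclically max-consistent* on $\mathcal B$ if some tour consists of maximizers. The consistency is *full* if every maximizer of every $c\in\mathcal B$ occurs in such a tour.

**Proposition 1.** *On any pseudotree, cyclic max-consistency is equivalent to dual-optimality.*

On trees, this is the weak max-consistency criterion of Wang and Koller.

### 3.3. The SPC algorithm

SPC first computes an optimal message for $e_0$ and then calibrates the remaining tree.

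**Algorithm 1: Subproblem-pseudotree calibration (SPC)**

1. If $\mathcal B$ is a tree, go to step 7.
2. For each label $y$ of $e_0$, clamp $x^s_{e_0}=y$ and run one max-product pass on $\mathcal T$ towards $t$, without changing the state. This gives $W(y,y')$, the best score of a lap from $y$ to $y'$, for all $y'$.
3. Let $\omega$ be the largest absolute value of a finite entry of $W$. Replace each entry $-\infty$ by $-2k(\omega+1)$.
4. Compute the maximum mean weight $\rho$ of a directed cycle in $W$, including loops.
5. Compute the maximum weight $P(z,y)$ of a path from $z$ to $y$ under the weights $W-\rho$, allowing the empty path. Let $u(y)$ be the average of $P(z,y)$ over $z$.
6. Move $u$ from $t$ to $s$ along $e_0$.
7. Run STC on $\mathcal T$.

**Proposition 2 (Exact calibration).** *SPC enforces full cyclic max-consistency, and hence dual-optimality, on any pseudotree of any dual decomposition. In addition to one run of STC, it uses at most $k$ passes and $O(k^3)$ arithmetic operations.*

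### 3.4. Limits of exact calibration

The factor $k$ cannot be avoided by a deterministic algorithm.

**Proposition 3.** *Suppose a deterministic algorithm accesses the potentials only through solver calls and returns dual-optimal messages on every pseudotree. Then it makes at least $(k-1)/2$ calls to a single subproblem on some cycle of two subproblems.*

A second cycle makes the block problem as general as linear programming.

**Proposition 4.** *Fix any connected loopless multigraph $H$ with more than one cycle. Consider an integer system $Cz=b$, $z\ge0$, of sparse binary size $N$. In linear time one can build a decomposition with SMG $H$ such that $\mathcal D^*=0$ if and only if the system is feasible. Its edges have $O(N)$ labels. Its potentials take values in $\{0,-1\}$ and are specified by their $O(N)$ zero entries.*

Průša & Werner (2015) proved that the MAP relaxation is universal when the graph is allowed to grow. Proposition 4 instead applies to each fixed shape beyond pseudotrees. Its encoding adapts ideas from equal-flow problems (Itai, 1978) and three-way transportation problems (De Loera & Onn, 2006).

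### 3.5. Fixed-point characterization

SPC also applies to a closed walk $p$ in the SMG. If $p$ visits $c$ a total of $m$ times, split $c$ into $m$ copies with potential $\Theta^c/m$. This gives a decomposition with the same bound, in which $p$ is a simple cycle. To *calibrate* $p$, run SPC on this cycle and then add the copies back together.

The net effect is to move messages along the original edges. The bound cannot increase, because the maximum of a sum is at most the sum of the maxima.

Fix a support $S$. For $U\subseteq S_c$ and an edge $e$ directed from $c$ to $c'$, let $U+e$ be the set of members of $S_{c'}$ that agree on $e$ with some member of $U$. Define $U+p$ by following the edges of $p$ in order. Write $-p$ for the reversed walk and $jp$ for $j$ repetitions.

**Definition 4 (WCA).** A support is *recurrent* if, for every $c$, every $x\in S_c$ and every closed walk $p$ at $c$, there is $j\ge1$ with $x\in\{x\}+jp$. A state satisfies *weak cycle agreement* (WCA) if some recurrent support has $S_c\subseteq A_c$ for all $c$.

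**Proposition 5 (SPC fixed points).**

*(a) If WCA holds, calibrating any pseudotree or closed walk preserves both WCA and $\mathcal D$.*

*(b) If WCA fails, a sequence of at most $\sum_c|A_c|$ walk calibrations strictly lowers $\mathcal D$. Each walk has length at most $2^{k+1}|\mathcal E|$. It can be found from the current maximizer sets in time polynomial in their size, $|\mathcal E|$ and $2^k$.*

### 3.6. Global optimality of fixed points

In this section all variables have a common domain $L$. A *polymorphism* of a family of relations is a map $f:L^m\to L$ that, applied coordinatewise to any $m$ members of one of the relations, returns a member of that relation. It is *symmetric* if it is invariant under permuting its arguments. It is a *weak near-unanimity* (WNU) operation if, for all $a,b$,

$$f(b,a,\dots,a)=f(a,b,a,\dots,a)=\dots=f(a,\dots,a,b).$$

A family has *bounded width* if it has WNU polymorphisms of all arities $m\ge3$. Examples are families preserved by a semilattice operation or by a majority operation.

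**Proposition 6 (Global optimality).** *Suppose a state satisfies WCA and its maximizer sets $(A_c)$ have bounded width. Then $\mathcal D=\mathcal D^*$. If these sets have symmetric polymorphisms of all arities, then $\mathcal D$ also equals the MAP value.*

WTA is known to imply dual optimality in special cases, such as binary pairwise and submodular models (Kolmogorov & Wainwright, 2005; Cooper et al., 2010). Section 4 shows that both conclusions of Proposition 6 fail if WCA is replaced by WTA.

Now let $\Gamma$ be a *constraint language*, that is, a finite set of relations on $L$. Represent each constraint of an instance by a subproblem with potential $0$ when it is satisfied and $-1$ otherwise. Use messages on single variables. A negative bound then proves that the instance is unsatisfiable. A method *decides* $\Gamma$ if it reaches a negative bound on every unsatisfiable instance.

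**Proposition 7.** *SPC, with the walks of Proposition 5(b), decides $\Gamma$ if and only if exact minimization of the entire dual does. For fixed $\Gamma$, the number of calibrations is linear in the number of constraints.*

No larger class of blocks can decide more languages with this dual.

## 4. Examples

**[Pairwise model]** Take variables $X,Y,Z_1,\dots,Z_k$ with domain $\{1,\dots,k\}$, where $k\ge3$. For each $a$, take a chain subproblem

$$\Theta^a=-[X\ne a\text{ and }Z_a\ne a]-[Z_a\ne Y].$$

Every value of $X$ and of $Y$ occurs in a maximizer of every subproblem. So WTA holds, and tree updates stay at $\mathcal D=0$.

Adding $2/k-[X=a]-[Y=a]$ to each $\Theta^a$ is a valid change of messages and gives the bound $2-k$. The assignment $X=1$, $Y=Z_1=\dots=Z_k=2$ attains this bound. Tree updates therefore miss the optimum by $k-2$.

Any majority operation preserves the initial maximizer sets. Applied to the first three of $m$ arguments, it is a WNU operation. So WCA fails by Proposition 6, and SPC lowers the bound.

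**[A language separating SPC from STC]** Following Kun & Szegedy (2016), let $L=\{-1,0,1\}$ and $R_\pm=\{(a,b,c):\pm(a+b+c)\ge1\}$. Let $f$ return $1$ if the mean of its arguments is at least $1/3$, return $-1$ if it is at most $-1/3$, and return $0$ otherwise.

If three means sum to at least $1$, one of them is at least $1/3$. If another is at most $-1/3$, both remaining means are at least $1/3$. Hence $f$ preserves $R_+$, and likewise $R_-$. By Propositions 5 and 6, SPC decides this language. STC does not, because the unsatisfiable instance $R_+(X,Y,Z)\wedge R_-(X,Y,Z)$ satisfies WTA.

**[WCA alone does not imply optimality]** On five binary variables with single-variable messages, take the potentials $-[\sum_iX_i\ne2]$ and $-[\sum_iX_i\ne3]$. Any values of any two variables extend to a maximizer of either subproblem. A maximizer $x$ therefore returns to itself along any closed walk, by using the label $x_i$ on each edge for $X_i$. So WCA holds with $\mathcal D=0$. But $\mathcal D^*<0$ by (2), since the expected number of ones cannot be both $2$ and $3$.

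## 5. Conclusion

Pseudotrees are exactly the connected block shapes that admit exact calibration without solving general linear programs. Calibrating them along closed walks already gives the full power of the LP relaxation on constraint languages.

Our results are theoretical. For general potentials they characterize the fixed points but give no convergence rate. The rule for choosing walks is exponential in $k$, and we do not know whether this dependence can be removed.

## Appendix

### A. Proofs of Propositions 1 and 2

The first claim below is Wang and Koller's theorem. We also need the second.

**Lemma A.** *After STC on $\mathcal T$, the bound $\mathcal D_{\mathcal T}$ equals the best lap score. Moreover, $A_c$ equals the set $Q_c$ of assignments to $c$ that occur in best laps.*

*Proof.* Messages on $\mathcal T$ do not change lap scores. After the upstream pass, each non-root node has max-marginal zero on its parent edge. So a lap is best exactly when it maximizes the root potential and has potential zero at every other node.

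It follows that $\mathcal D_{\mathcal T}$ is the best score and that $A_c=Q_c$ at the root. For a child $c$ of $c'$ across $e$, the set $Q_c$ consists of those $x$ with $\Theta^c(x)=0$ whose label $x_e$ occurs in $Q_{c'}$.

Consider the downstream step on $e$. Assume inductively that $A_{c'}=Q_{c'}$, and let $M$ be the parent's max-marginal. The parent's new potential is

$$(1-\alpha)\Theta^{c'}+\alpha(\Theta^{c'}-M).$$

The second term is nonpositive and vanishes on $A_{c'}$. So the maximizers are unchanged, and the maximum becomes $(1-\alpha)\max M$. The child's new potential $\Theta^c+\alpha M$ has maximum $\alpha\max M$, attained exactly on $Q_c$. The sum of the two maxima is unchanged. ∎

**Proof of Proposition 2.** Lemma A covers trees, so suppose there is a cycle.

The diagonal of $W$ is finite, because a global assignment with label $y$ restricts to a lap from $y$ to $y$. Hence $\rho\ge-\omega$. A simple cycle through an entry replaced in step 3 has mean at most $\omega-2(\omega+1)$, which is less than $\rho$.

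The weights $W-\rho$ have no positive cycle. Therefore $P(z,z)=0$ and

$$P(z,y)+W(y,y')-\rho\le P(z,y'). \tag{4}$$

Averaging over $z$ gives

$$W(y,y')+u(y)-u(y')\le\rho. \tag{5}$$

Call the arc $(y,y')$ *tight* if (5) is an equality. Summing (5) around a cycle shows that the cycle has mean $\rho$ exactly when all its arcs are tight. In particular, tight arcs exist.

For a tight arc, (4) is an equality for every $z$. Taking $z=y'$ gives $P(y',y)+W(y,y')-\rho=0$. So the arc lies on a simple cycle of mean $\rho$, and it is not a replaced entry.

Step 6 adds $u(y)-u(y')$ to the score of every lap from $y$ to $y'$. The best score is then $\rho$. Every best lap follows a tight arc, and every tight arc carries a best lap. Hence every best lap belongs to a tour of best laps.

By Lemma A, after step 7 the maximizers are exactly the assignments in best laps. This proves full cyclic max-consistency, and (3) gives dual-optimality. Steps 4 and 5 take $O(k^3)$ operations, by the algorithms of Karp (1978) and Floyd–Warshall. ∎

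**Proof of Proposition 1.** A tour of maximizers proves dual-optimality by (3). Conversely, Proposition 2 provides a tour whose score is the minimum of $\mathcal D_{\mathcal B}$. At any dual-optimal state, (3) is an equality for this tour, so the tour consists of maximizers. ∎

### B. Proof of Proposition 3

Join two subproblems by two edges, for variables $y,y'\in\{1,\dots,k\}$. The second subproblem has potential $-[y\ne y']$. An adversary builds the table $b(y,y')$ of the first, whose diagonal is fixed at $-1$.

For $z=(y,y')$ and $u\in\mathbb R^k$, put $\ell_z(u)=u(y')-u(y)$. Distinct off-diagonal entries give distinct linear forms. The adversary maintains a nonempty open set $O\subseteq(-\frac12,\frac12)^k$ such that $b(z)<\ell_z(u)$ for every fixed entry $z$ and every $u\in O$.

A call asks for $k$ quantities of the form $\max_{z\in Z}[b(z)+m(z)]$, with $m$ finite on $Z$. The adversary handles them in turn. If $Z$ contains unfixed entries, it does the following:

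1. It chooses $u^\circ\in O$ at which $\ell_z(u^\circ)+m(z)$ has a unique maximizer $z^\circ$ among the unfixed entries of $Z$. This only requires avoiding finitely many hyperplanes.
2. It fixes $b(z^\circ)$ slightly below $\ell_{z^\circ}(u^\circ)$, so that $b(z^\circ)+m(z^\circ)>\ell_z(u^\circ)+m(z)$ for all other unfixed $z\in Z$.
3. It shrinks $O$ to a neighborhood of $u^\circ$ on which all these strict inequalities persist.

It then answers with the maximum over the fixed entries of $Z$.

For any $u$ in the final set $O$, complete the table by setting $b(z)=\ell_z(u)$ on the unfixed entries. Every entry then satisfies $b(z)\le\ell_z(u)$, so all the answers were correct.

Fewer than $(k-1)/2$ calls fix fewer than $k(k-1)/2$ off-diagonal entries. So for some $y\ne y'$, both $(y,y')$ and $(y',y)$ remain unfixed. Together with the two corresponding diagonal entries of the second subproblem, they form a tour of score $0$. Moving $u$ and $-u$ into the first subproblem along the two edges gives the bound $0$. Thus the optimum is $0$.

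Let $\delta_1,\delta_2$ be the messages into the first subproblem that the algorithm returns. If they are optimal, (3) makes both unfixed entries maximizers. This forces

$$2\bigl(u(y')-u(y)\bigr)=\delta_1(y')+\delta_2(y)-\delta_1(y)-\delta_2(y').$$

The right side is the same for all $u\in O$, while the left side is not. So the output is wrong for some completion. ∎

### C. Proof of Proposition 4

*Normal form.* By Cramer's rule, a feasible system has a solution with $\sum_jz_j\le4^N$. So it is feasible exactly when

$$Cz=bz_0,\qquad \sum_{j\ge1}z_j+z'=4^Nz_0$$

has a nonzero nonnegative solution.

Expand the coefficients in binary. Generate the required powers-of-two multiples of each variable by repeatedly adding equations $w=v$ and $v'=v+w$. The question becomes whether $Mz=0$ has a nonzero nonnegative solution, where $M$ has entries in $\{0,\pm1\}$, has $O(N)$ nonzero entries, and has no zero column.

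Let $o=(i,j)$ range over the nonzero positions of $M$. Let $\nu$ permute the positions within each column cyclically. Put $\ell(o)=(i,M_{ij})$, and let a bar reverse the sign in such a pair.

A $\nu$-invariant distribution on positions gives a common mass $z_j$ to each position in column $j$. It satisfies $Mz=0$ exactly when $\ell(o)$ and $\bar\ell(o)$ have the same law. So the question is whether there is a distribution on positions such that

$$o\sim\nu(o)\quad\text{and}\quad\ell(o)\sim\bar\ell(o), \tag{6}$$

where $\sim$ denotes equality in law.

*Embedding.* The graph $H$ contains a subdivision of one of the three shapes below. Give each edge its own variable, and allow the following tuples at the branch nodes.

- **Two loops at one node.** Allow $(o,\nu(o),\ell(o),\bar\ell(o))$. One loop joins coordinates 1 and 2, and the other joins 3 and 4.
- **Two loops joined by a path.** Allow $(o,\nu(o),\ell(o))$ at one node. Allow $(l,\bar l,l)$ at the other, for all signed rows $l$. Each loop joins coordinates 1 and 2 of its node. The path joins the third coordinates.
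- **Three paths between two nodes.** Allow $(o,\nu(o),\ell(o))$ at one node and $(o,o,\bar\ell(o))$ at the other. The paths join corresponding coordinates.

Subdividing nodes allow only equal labels on their two path edges. All remaining edges have one label, and all remaining nodes allow their only assignment. Give allowed tuples potential $0$ and all other tuples potential $-1$.

In each case, distributions on the allowed tuples with matching marginals exist exactly when (6) can be satisfied. By (2), this is equivalent to $\mathcal D^*=0$. ∎

### D. Proof of Proposition 5

Call a step $U\mapsto U+e$ *reversible* if $U+e-e=U$.

**Lemma D.** *A support is recurrent if and only if it is arc consistent and, whenever $U+p=U$ for a closed walk $p$, every step taken by $U$ along $p$ is reversible.*

*Proof.* Suppose the support is recurrent. The walks $(e,-e)$ show that it is arc consistent.

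Let $U+p=U$, and write $p=(e,q)$. Arc consistency gives $U\subseteq U+e-e$. If $x\in U+e-e$, then $x$ shares its label on $e$ with a member of $U$. Hence

$$\{x\}+jp\subseteq U+jp=U\quad\text{for all }j\ge1. \tag{7}$$

Recurrence now gives $x\in U$, so the first step is reversible. The set $U+e$ is fixed by the rotated walk $(q,e)$, so the same argument applies to each later step.

Conversely, assume the stated conditions, and fix $x$ and $p$. Some power of any relation on a finite set is idempotent. So there is $j\ge1$ such that $U=\{x\}+jp$ satisfies $U+jp=U$. Arc consistency makes $U$ nonempty, and hence $x\in U-jp$. Retracing the reversible steps gives $U-jp=U$. Thus $x\in\{x\}+jp$. ∎

**Proof of (a).** Let $S$ witness WCA, and let $\mathcal B$ be a pseudotree. We claim that each $x\in S_c$, for $c\in\mathcal B$, occurs in a tour inside $S$.

Use arc consistency to extend $x$ along the path to the cycle. Use recurrence to continue around the cycle until the assignment reached there recurs. Then extend each lap to the remaining nodes by arc consistency. If $\mathcal B$ is a tree, arc consistency alone suffices.

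This tour has score $\mathcal D_{\mathcal B}$. By (3), an update on $\mathcal B$ that does not increase the bound leaves the bound unchanged and keeps $x$ a maximizer.

For a closed walk, the same argument applies to every copy of $c$. All copies keep $S_c$ among their maximizers. Adding them together therefore preserves both the bound and $S_c\subseteq A_c$. ∎

**Proof of (b).** The support $A=(A_c)$ is not recurrent. Working in this support, we find a closed walk $p$ at some $c$ and an assignment $x\in A_c$ with

$$x\notin\{x\}+jp\quad\text{for all }j\ge1. \tag{8}$$

If some $x$ has no agreeing partner across an edge $e$, take $p=(e,-e)$.

Otherwise, form a digraph on the pairs $(c,U)$ with $U=\{x\in A_c:x_e\in Y\}$, where $e$ is an incident edge and $Y$ is a set of its labels. There are at most $2^{k+1}|\mathcal E|$ such pairs. The arcs are the steps $(c,U)\to(c',U+e')$ along edges $e'$ of the SMG.

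Every trajectory with $U+p=U$ lies in this digraph. By Lemma D, some irreversible arc lies within a strongly connected component. Close it by a shortest path. This gives a walk $p$ of the stated length, with $U+p=U$ and an irreversible first step $e$. Any $x\in(U+e-e)\setminus U$ satisfies (8), by (7).

Calibrate $p$, and suppose $\mathcal D$ does not decrease. Then the split state was already dual-optimal on the cycle. By Proposition 2, every new maximizer of a copy lies in a tour of optimal score. By (3), all assignments in that tour were maximizers before the update.

So no copy gains a maximizer. By (8), the first copy of $c$ loses $x$. Adding the copies did not lower the bound either, so each merged maximizer set is the intersection of the maximizer sets of its copies.

Thus no $A_c$ grows and at least one shrinks. In particular, WCA still fails. Since the sets remain nonempty, this can happen fewer than $\sum_c|A_c|$ times before $\mathcal D$ decreases. ∎

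### E. Proof of Proposition 6

We use the following result. Consider a finite simple graph with a nonempty domain $S_v\subseteq K$ at each vertex, where $K$ is finite. Each edge carries a binary relation between its two domains. Define $U+p$ by taking successive images under these relations.

**Theorem (Barto & Kozik, 2016).** *Suppose the relations are preserved by WNU operations on $K$ of all arities $m\ge3$ that satisfy $f(a,\dots,a)=a$. Suppose also that the instance is weak Prague, meaning that for all vertices $v$, all $U\subseteq S_v$ and all closed walks $p,q$ at $v$:*

- *(P1) every relation projects onto both of its domains;*
- *(P2) $U+p=U$ implies $U-p=U$;*
- *(P3) $U+p+q=U$ implies $U+p=U$.*

*Then one can choose an element of each domain so that all the relations hold.*

Let $S$ witness WCA.

**Step 1: closing the support under operations.** We first make the standard reduction to a core. Choose a unary polymorphism $g$ of $(A_c)$ whose image $L_0$ is as small as possible. Replacing $g$ by a power, we may assume that it fixes $L_0$ pointwise.

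For a WNU polymorphism $f$, the map $\sigma(a)=g(f(a,\dots,a))$ permutes $L_0$. Otherwise $\sigma\circ g$ would have a smaller image. Since $\sigma^{-1}$ is a power of $\sigma$, the operation $f'=\sigma^{-1}\circ g\circ f$ on $L_0$ preserves the $L_0$-valued members of each $A_c$. It is a WNU operation with $f'(a,\dots,a)=a$.

Let $\mathcal F$ consist of all compositions of these operations and projections. Define

$$S'_c=\{h(gx^1,\dots,gx^m):\ h\in\mathcal F,\ x^1,\dots,x^m\in S_c\}.$$

This set is nonempty, lies in $A_c$, and is closed under $\mathcal F$.

The support $S'$ is recurrent. Indeed, given a closed walk, each $x^i$ has a sequence of agreeing assignments that returns to it. Repeat these sequences to a common length, and apply $g$ and then $h$ coordinatewise. Agreement is preserved, so $h(gx^1,\dots,gx^m)$ returns to itself in $S'$. From now on we work in $S'$.

**Step 2: a finite cover.** For an edge $e$ from $c$ to $c'$, consider the pairs $(U,V)$ with $V=U+e$ and $U=V-e$. They define a bijection between a family of subsets of $S'_c$ and a family of subsets of $S'_{c'}$. These pairs are exactly the reversible steps along $e$, and their reversals are exactly the reversible steps along $-e$.

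We complete these partial bijections to permutations, a device due to Hall (1949) and Stallings (1983). Let $\Omega$ be the disjoint union of the power sets of the $S'_c$, together with some spare points. Extend each partial bijection to a permutation $\pi_e$ of $\Omega$, with $\pi_{-e}=\pi_e^{-1}$. Use the spare points to give different permutations to parallel edges directed the same way.

Let $G$ be the group of all permutations of $\Omega$. Form an instance with vertices $(c,\gamma)$ for $\gamma\in G$, each with domain $S'_c$. For each $e$ from $c$ to $c'$, join $(c,\gamma)$ to $(c',\pi_e\gamma)$ and require agreement on $e$. The resulting graph is finite and simple.

**Step 3: the cover is weak Prague.** Condition (P1) is arc consistency. A closed walk in the cover projects to a closed walk in the SMG with the same action on sets. Condition (P2) therefore follows from Lemma D by retracing reversible steps.

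For (P3), suppose $U+p+q=U$, where $p$ and $q$ are closed at $(c,\gamma)$. By Lemma D, every step of $U$ along $p$ is reversible. So $U+p=\pi_p(U)$, where $\pi_p$ is the composition of the permutations along $p$. Since $p$ is closed in the cover, $\pi_p\gamma=\gamma$. Hence $\pi_p$ is the identity and $U+p=U$.

Pad all assignments to a common length $r$ by repeating their last coordinate, and take $K=L_0^r$. The operations $f'$ act coordinatewise on $K$ and preserve all the agreement relations. The theorem gives assignments $x^{c,\gamma}\in A_c$ that agree across every edge of the cover.

**Step 4: returning to the SMG.** We average over the cover, as is usual for graph covers (see Ruozzi & Tatikonda, 2013). Let $\mu_c$ be the law of $x^{c,\gamma}$ for uniform $\gamma\in G$. The map $\gamma\mapsto\pi_e\gamma$ is a bijection, so both ends of $e$ see the same multiset of labels.

Thus $\mu$ is feasible in (2). It is supported on maximizers, so its objective value is $\mathcal D$. Hence $\mathcal D^*=\mathcal D$.

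If $(A_c)$ has a symmetric polymorphism $f$ of arity $|G|$, put $x^c=f\bigl((x^{c,\gamma})_{\gamma\in G}\bigr)\in A_c$. Equal multisets give equal outputs, so these assignments agree on every shared variable. They form a global assignment of value $\mathcal D$, which is therefore the MAP value. ∎

### F. Proof of Proposition 7

SPC only moves messages, so it never goes below $\mathcal D^*$. This proves one direction.

Conversely, suppose exact minimization decides $\Gamma$. Then $\Gamma$ has symmetric polymorphisms of all arities (Kun et al., 2012; Thapper & Živný, 2012). We recall the argument in our conventions.

Fix $m$, and let $r$ be the largest arity in $\Gamma$. Create $r|L|$ variables for each multiset $M$ of $m$ elements of $L$. For each $R\in\Gamma$ and each list of $m$ rows from $R$, impose $R$ on every tuple of distinct variables that belong to the respective column multisets.

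The uniform distributions on the lists of rows have matching marginals. So $\mathcal D^*=0$, and the instance has a solution. Let $f(M)$ be a value that this solution gives to at least $r$ of the variables of $M$. Then $f$ is a symmetric polymorphism of arity $m$.

Now take an unsatisfiable instance over $\Gamma$. If its initial bound is negative, there is nothing to prove. Otherwise the bound is $0$, and each $A_c$ is the set of satisfying assignments of its constraint. These sets are preserved by the polymorphisms of $\Gamma$.

If WCA held, Proposition 6 would give a satisfying assignment. So WCA fails, and Proposition 5(b) gives a negative bound within $\sum_c|A_c|$ calibrations. This is at most $|L|^r$ times the number of constraints. ∎
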